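\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}_q}

\title{The Symmetric Capacity Region of Threshold Distributed Multi-User Secret Sharing on the Complete Access Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider distributed multi-user secret sharing (DMUSS) that tolerates node failures. Independent secret messages are stored on $N$ nodes, and each message must be decodable from any $t$ of the $k$ nodes in its access set. Any $w<N$ colluding nodes must learn nothing about the collection of all messages whose threshold they do not reach. For the complete access structure, in which every subset of nodes is an access set, and for rates that depend only on $(t,k)$, we determine the capacity region and the minimum key rate for all $N$ and $w$. The converse holds for all schemes, linear or not, and it is met by an explicit linear scheme.

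With one message of equal size on every $k$-subset, the optimal storage overhead is $k\,\mathbb{E}[1/\max(1,t-J)]$, where $J$ is the number of colluders among $k-1$ nodes drawn from $N-1$. For fixed $t$, $k$ and $w$, this tends to the overhead $k/t$ of erasure coding without privacy as $N$ grows, whereas sharing the messages separately costs $k$ once $w\ge t-1$. The scheme correlates the Shamir polynomials of different messages through exterior products, so that the shares at each node can be compressed.

For arbitrary access sets, thresholds and rates, we determine the achievable message rates within the factor $\max t(k-t+1)/k$. This holds when the colluding sets are closed under taking subsets, or are the access sets of mutually private users. The factor is below two for one failure per access set, and it equals one without failures.
\end{abstract}

\section{Introduction}
Suppose that a message is stored on $k$ nodes and must be decodable from any $t$ of them. Without privacy, a maximum distance separable (MDS) code uses $k/t$ units of storage per unit of message. If any $t-1$ nodes must learn nothing, we have the secret sharing problem of Shamir \cite{Shamir} and Blakley \cite{Blakley}, and the overhead rises to $k$ \cite{KGH}. The usual ways to avoid this factor of $t$ weaken the guarantee. Ramp schemes tolerate fewer colluders \cite{BM}, and Krawczyk's scheme is only computationally secure \cite{Krawczyk}.

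A storage system, however, holds many messages on overlapping sets of nodes. Soleymani and Mahdavifar \cite{SM} formulated this setting as distributed multi-user secret sharing (DMUSS), and showed that coding across messages can remove the overhead of privacy. For an arbitrary access structure, Khalesi, Mirmohseni and Maddah-Ali \cite{KMM} found the capacity region under weak privacy, which protects the messages one at a time. Their result was extended in \cite{CAKL} to users with several messages. Wu, Liu and Kang \cite{WLK} found the capacity region under perfect privacy, which protects the messages jointly.

In all of these works a message is decoded from its entire access set, that is, $t=k$. The proof in \cite{WLK} depends on this: with one decoding set per message, the shares can be taken independent and the decoders generic. When $t<k$ the shares must be redundant, and redundancy can reveal information to colluders. We ask how much perfect privacy costs when the messages must also survive node failures.

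We answer this exactly when every $k$-subset of the nodes is an access set. This is the structure that serves the most users in \cite{SM}, for $k=\lfloor N/2\rfloor$. It is also the structure of the multisecret threshold schemes of Jackson, Martin and O'Keefe \cite{JMO93}, studied further in \cite{JMO96,BJ}. Those schemes protect each secret individually and allow the secrets to be dependent, which suits key distribution. Our problem is the version with independent messages and joint privacy.

As far as we know, the optimal storage for this version was known only in boundary cases. Apart from $t=k$ and the trivial case $t=1$, there are two. If every message uses all nodes, the problem includes symmetrical multilevel diversity coding \cite{PET,RYH,YZ} and its secure version \cite{BLLLM}. If the number of colluders is unlimited, the standard arguments for multi-secret sharing \cite{BDDGV,Masucci} show that separate Shamir schemes are optimal.

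Our main theorem covers every threshold, every access set size and every number of colluders, and it minimizes storage and randomness simultaneously. The converse strengthens the set-difference bound of \cite{WLK} by applying Han's inequality to the nodes outside a colluding set. In the achievability proof, every message is still shared by polynomials of degree less than $t$. We draw these polynomials jointly from subspaces built with exterior products. The subspaces are small enough that each node can compress its shares, and large enough to hide the messages from every colluding set. For arbitrary access structures we also give inner and outer bounds, which coincide when $t=k$ and then recover the theorem of \cite{WLK}.

Section II gives the system model and Section III states the main result. Sections IV and V contain the converse and achievability proofs. Section VI treats arbitrary access structures and compares the methods, and Section VII concludes.

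\section{System Model}
Write $[N]=\{1,\ldots,N\}$ and $x^+=\max(x,0)$. A binomial coefficient $\binom{a}{b}$ is zero unless $0\le b\le a$. A set in a subscript denotes a collection of variables, as in $Y_C=(Y_n)_{n\in C}$.

There are a master node, $N$ storage nodes and $K$ users. User $u\in[K]$ has a nonempty \emph{access set} $A_u\subseteq[N]$, a \emph{threshold} $t_u$ with $1\le t_u\le|A_u|$, and a secret message $W_u$. The list of pairs $(t_u,A_u)$ is the \emph{access structure}. For $C\subseteq[N]$, put
\begin{align}
\mathcal{D}(C)&=\{u:|A_u\cap C|\ge t_u\},\qquad \mathcal{U}(C)=[K]\setminus\mathcal{D}(C),\\
s_u(C)&=\max(1,\,t_u-|A_u\cap C|).
\end{align}
For $u\in\mathcal{U}(C)$, the number $s_u(C)$ counts the further nodes that $C$ needs to reach the threshold of $u$. We are also given a \emph{colluding collection} $\mathcal{F}$ of subsets of $[N]$, with $\emptyset\in\mathcal{F}$.

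\begin{Definition}[Threshold DMUSS Scheme]\normalfont
The messages $W_1,\ldots,W_K$ are uniform on finite sets. Together with a random key $Z$ they are mutually independent. The master node computes shares $Y_1,\ldots,Y_N$ as arbitrary functions of $(W_{[K]},Z)$. Each share consists of $B$ symbols from an alphabet of size $q$, and entropies are taken to base $q$. The \emph{correctness condition} is
\begin{align}\label{correct}
H(W_u|Y_T)=0\qquad\text{for all }u\in[K],\ T\subseteq A_u,\ |T|=t_u,
\end{align}
and the \emph{perfect privacy condition} is
\begin{align}\label{private}
I(W_{\mathcal{U}(C)};Y_C)=0\qquad\text{for all }C\in\mathcal{F}.
\end{align}
\end{Definition}

By \eqref{correct}, the set $C$ necessarily learns $W_{\mathcal{D}(C)}$. Condition \eqref{private} says that it learns nothing else.

\begin{Definition}[Capacity Region]\normalfont
A rate tuple $\mathbf{r}=(R_1,\ldots,R_K)$ and a key rate $\rho$ are achievable if some scheme has $H(W_u)=BR_u$ for all $u$ and $H(Z)\le B\rho$. The capacity region $\mathcal{R}$ is the closure of the set of achievable pairs $(\mathbf{r},\rho)$.
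\end{Definition}

The \emph{complete access structure} has one user for every pair $(t,A)$ with $A\subseteq[N]$ and $1\le t\le|A|$. This user has \emph{type} $(t,|A|)$. A rate tuple is \emph{symmetric} if all users of type $(t,k)$ have the same rate $R_{t,k}$. Rates may be zero, so any selection of types is covered. Finally, $\mathcal{F}_w$ denotes the collection of all sets of at most $w$ nodes.

\section{Main Result}
Fix $0\le w\le N-1$. For a given $k$ and for $j\ge0$, let
\begin{align}
a_j=\binom{w}{j}\binom{N-1-w}{k-1-j},\qquad b_j=\binom{w}{j}\binom{N-w}{k-j}.
\end{align}
If $|C|=w$, then $b_j$ counts the $k$-sets that meet $C$ in exactly $j$ nodes, and $a_j$ counts those among them that contain a given node outside $C$. Define
\begin{align}
\alpha_{t,k}=\sum_{j\ge0}\frac{a_j}{\max(1,t-j)},\qquad
\beta_{t,k}=w\,\alpha_{t,k}-\sum_{j\ge t}(j-t+1)\,b_j .
\end{align}

\begin{Theorem}\label{main}
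Consider the complete access structure with colluding collection $\mathcal{F}_w$, where $0\le w\le N-1$. For a non-negative symmetric rate tuple $\mathbf{r}$, we have $(\mathbf{r},\rho)\in\mathcal{R}$ if and only if
\begin{align}
\sum_{1\le t\le k\le N}\alpha_{t,k}R_{t,k}&\le1,\label{storage}\\
\sum_{1\le t\le k\le N}\beta_{t,k}R_{t,k}&\le\rho.\label{key}
\end{align}
For a single type $(t,k)$, let $L=\operatorname{lcm}(1,\ldots,t)$. Over every field $\F$ with $q\ge N+tL$, there is an explicit linear scheme with messages of $L$ symbols, shares of $L\alpha_{t,k}$ symbols and a key of $L\beta_{t,k}$ symbols.
\end{Theorem}

As in \cite{SM}, the \emph{storage overhead} is the total size of the shares divided by the total size of the messages.

\begin{Corollary}\label{overhead}
Suppose that every $k$-subset holds one message with threshold $t$, that the messages have equal size, and that $\mathcal{F}=\mathcal{F}_w$ with $N\ge2$ and $w\le N-1$. Let $J$ be the number of marked elements in a uniform $(k-1)$-subset of $N-1$ elements, of which $w$ are marked. The minimum storage overhead is
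\begin{align}
\sigma=k\,\mathbb{E}\left[\frac{1}{\max(1,t-J)}\right],\qquad\text{and}\qquad
\frac kt\le\sigma\le\frac kt\left(1+\frac{w(k-1)}{N-1}\right).
\end{align}
\end{Corollary}
\begin{IEEEproof}
Theorem \ref{main} gives $\sigma=N\alpha_{t,k}/\binom Nk=k\alpha_{t,k}/\binom{N-1}{k-1}$, and $\Pr(J=j)=a_j/\binom{N-1}{k-1}$. The two estimates follow from $1/t\le1/\max(1,t-j)\le(1+j)/t$ and $\mathbb{E}J=w(k-1)/(N-1)$.
\end{IEEEproof}

\begin{Remark}\normalfont
Separate ramp or Shamir schemes have overhead $k/\max(1,t-w)$, because each message is prepared for the case that all colluders lie in its access set. Joint coding replaces this worst case by an average. For fixed $t$ and $k$ and any $w=o(N)$, perfect privacy therefore has asymptotically no storage cost. For example, let $(t,k,w)=(4,6,3)$. Separate sharing has overhead $6$, and erasure coding without privacy has overhead $1.5$. The optimum is about $1.80$ for $N=30$ and $1.58$ for $N=100$.
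\end{Remark}

\begin{Remark}\normalfont
The earlier cases can be read from the formula. For $k=N$ we get $\alpha_{t,N}=1/\max(1,t-w)$, which gives the optimal sum rates of \cite{PET,RYH} when $w=0$ and of \cite{BLLLM} when all thresholds exceed $w$. For $w=N-1$ we get $\alpha_{t,k}=\binom{N-1}{k-1}$, the cost of separate Shamir schemes. For $t=k$ we get $\alpha_{k,k}=\big(\binom Nk-\binom wk\big)/(N-w)$, which for $w=k$ is the reciprocal of the largest symmetric rate in \cite{WLK} for this access structure.
\end{Remark}

\begin{Remark}\normalfont
The converse needs no symmetry. Inequalities \eqref{storage} and \eqref{key} hold for every rate tuple if $R_{t,k}$ denotes the average rate over all $\binom Nk$ users of type $(t,k)$. In particular, under $\mathcal{F}_w$, no placement of messages of type $(t,k)$ on $N$ nodes has overhead below $\sigma$.
\end{Remark}

\section{The Converse Proof}
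The two lemmas of this section hold for every access structure. Both use the following consequence of \eqref{private} and the independence of the messages:
\begin{align}\label{condind}
H(W_S|Y_C)=\sum_{u\in S}H(W_u)\qquad\text{for }C\in\mathcal{F},\ S\subseteq\mathcal{U}(C).
\end{align}

The first lemma concerns the messages that a colluding set cannot decode. Outside that set, they take at least as much storage as separate MDS codes would.

\begin{Lemma}[Threshold Set-Difference Bound]\label{han}
Let $C\in\mathcal{F}$, let $G\subseteq[N]\setminus C$ be nonempty, and let $S=\{u\in\mathcal{U}(C):|A_u\cap G|\ge s_u(C)\}$. Then
\begin{align}
\sum_{n\in G}H(Y_n|Y_C)\ge\sum_{u\in S}\frac{|A_u\cap G|}{s_u(C)}\,H(W_u).
\end{align}
\end{Lemma}
\begin{IEEEproof}
Write $s_u=s_u(C)$. For $Q\subseteq G$, put
\begin{align*}
h(Q)=H(Y_Q|Y_C),\qquad \varphi(Q)=\sum_{u\in S}\frac{\min(|A_u\cap Q|,s_u)}{s_u}\,H(W_u).
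\end{align*}
Let $|Q|=m\ge2$, $S_Q=\{u\in S:|A_u\cap Q|\ge s_u+1\}$ and $\nu=\sum_{u\in S_Q}H(W_u)$. The conditional form of Han's inequality \cite{Han} states that
\begin{align*}
\sum_{n\in Q}H(Y_{Q\setminus\{n\}}|Y_C,W_{S_Q})\ge(m-1)H(Y_Q|Y_C,W_{S_Q}).
\end{align*}
For every $n\in Q$, the messages $W_{S_Q}$ are functions of $(Y_C,Y_{Q\setminus\{n\}})$. By \eqref{condind}, the entropies above therefore equal $h(Q\setminus\{n\})-\nu$ and $h(Q)-\nu$. Hence
\begin{align}\label{hanstep}
\sum_{n\in Q}h(Q\setminus\{n\})\ge(m-1)h(Q)+\nu .
\end{align}

The function $\varphi$ satisfies \eqref{hanstep} with equality. To see this, let $j=|A_u\cap Q|$. The coefficient of $H(W_u)$ on each side is $(m-1)j/s_u$ if $j\le s_u$, and it is $m$ if $j\ge s_u+1$.

Let $\Delta_m$ be the average of $h(Q)-\varphi(Q)$ over the $m$-subsets of $G$. Subtracting the two relations and averaging gives $m\Delta_{m-1}\ge(m-1)\Delta_m$. Since $W_S$ is a function of $(Y_C,Y_G)$, \eqref{condind} gives $h(G)\ge\varphi(G)$, that is, $\Delta_{|G|}\ge0$. By downward induction $\Delta_1\ge0$, which is the claim.
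\end{IEEEproof}

\begin{Remark}\normalfont
Chains of subset inequalities of this kind are the classical tool in multilevel diversity coding \cite{PET,RYH,YZ}, where all sets of a given size decode the same messages. Here the decoded messages vary with $Q$, and we condition on those that survive the loss of any one node of $Q$. With $C=\emptyset$ and $G=[N]$, the lemma shows that, without privacy, separate MDS codes minimize the total storage for arbitrary access sets and thresholds.
\end{Remark}

The second lemma concerns the messages that a colluding set can decode. Each of them costs its full size at every remaining node of its access set. The argument is a standard one in multi-secret sharing; compare \cite{JMO93,BDDGV}.

\begin{Lemma}\label{peel}
Suppose that all subsets of $C$ belong to $\mathcal{F}$. For $C'\subseteq C$ and $n\notin C$,
\begin{align}
H(Y_n|Y_{C'})-H(Y_n|Y_C)\ge\sum_{u\in\mathcal{D}(C)\setminus\mathcal{D}(C'):\ n\in A_u}H(W_u).
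\end{align}
\end{Lemma}
\begin{IEEEproof}
Both sides are additive along a chain of sets, so we may assume $C=C'\cup\{c\}$. Let $S$ be the set of users in the sum. Each $u\in S$ has $|A_u\cap C'|=t_u-1$ and $c,n\in A_u$. Thus $W_S$ is a function of $(Y_{C'},Y_c)$ and also of $(Y_{C'},Y_n)$. It follows that $I(Y_n;Y_c|Y_{C'})\ge H(W_S|Y_{C'})$, and \eqref{condind} completes the proof.
\end{IEEEproof}

We now prove the converse of Theorem \ref{main}. Consider any scheme, and let $H_{t,k}$ be the average of $H(W_u)$ over the users of type $(t,k)$. Order the nodes uniformly at random as $n_1,\ldots,n_N$, and put $C_m=\{n_1,\ldots,n_m\}$. For $0\le m\le w$, define
\begin{align*}
d_m=\mathbb{E}\,H(Y_{n_{m+1}}|Y_{C_m})=\mathbb{E}\,H(Y_{n_N}|Y_{C_m}),
\end{align*}
where the expectation is over the ordering.

Apply Lemma \ref{han} with $C=C_w$ and $G=[N]\setminus C_w$, so that $S=\mathcal{U}(C_w)$. Averaging and dividing by $N-w$ gives
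\begin{align}\label{dw}
d_w\ge\sum_{t,k}H_{t,k}\sum_{j<t}\frac{a_j}{t-j}.
\end{align}
For a type $(t,k)$, let $\tau_m$ count the $k$-sets that contain a given node outside $C_m$ and meet $C_m$ in at least $t$ nodes. Then $\tau_0=0$ and $\tau_w=\sum_{j\ge t}a_j$. Averaging Lemma \ref{peel} with $C'=C_m$, $C=C_w$ and $n=n_N$ gives $d_m-d_w\ge\sum_{t,k}H_{t,k}(\tau_w-\tau_m)$. Together with \eqref{dw}, this yields
\begin{align}\label{dm}
d_m\ge\sum_{t,k}H_{t,k}(\alpha_{t,k}-\tau_m),\qquad0\le m\le w.
\end{align}
Since $B\ge d_0$, the case $m=0$ proves \eqref{storage}.

For the key rate, let $|C|=w$. By \eqref{correct} and \eqref{condind}, $H(W_{[K]}|Y_C)=H(W_{\mathcal{U}(C)})$, so $I(W_{[K]};Y_C)=H(W_{\mathcal{D}(C)})$. Therefore
\begin{align*}
H(Z)\ge H(Y_C|W_{[K]})=H(Y_C)-H(W_{\mathcal{D}(C)}).
\end{align*}
Take $C=C_w$ and average. The chain rule gives $\mathbb{E}H(Y_{C_w})=\sum_{m<w}d_m$, so \eqref{dm} implies
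\begin{align}\label{keystep}
H(Z)\ge\sum_{t,k}H_{t,k}\Big(w\alpha_{t,k}-\sum_{m=0}^{w-1}\tau_m-\sum_{j\ge t}b_j\Big).
\end{align}
In the definition of $\tau_m$, choose $n_{m+1}$ as the given node. A $k$-set that meets $C_w$ in $j$ nodes is then counted for exactly $(j-t)^+$ values of $m<w$. Hence $\sum_{m<w}\tau_m=\sum_{j\ge t}(j-t)b_j$, and the bracket in \eqref{keystep} equals $\beta_{t,k}$. This proves \eqref{key}. Both inequalities are linear in $(\mathbf{r},\rho)$, so they extend to the closure $\mathcal{R}$.

\section{The Achievability Proof}
We first recall a privacy criterion for linear schemes. We then construct spaces of correlated Shamir polynomials, combine them into a scheme, and give an example.

\subsection{Linear schemes}
As in \cite{WLK}, we specify the decoders first and derive the encoder from them. Let $\mathcal{C}$ be a finite-dimensional vector space over $\F$, whose elements are called codewords. Suppose that every share $Y_n$ and every message $W_u\in\F^{L_u}$ is a linear function of the codeword. A codeword is \emph{invisible to} $C$ if its shares at the nodes of $C$ are zero.

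\begin{Lemma}\label{linear}
Suppose that for every $C\in\mathcal{F}$, the messages $W_{\mathcal{U}(C)}$ take all values in $\prod_{u\in\mathcal{U}(C)}\F^{L_u}$ on the codewords invisible to $C$. Then there is a linear encoder into $\mathcal{C}$ that satisfies \eqref{private} and uses a key of $\dim\mathcal{C}-\sum_uL_u$ symbols.
\end{Lemma}
\begin{IEEEproof}
The case $C=\emptyset$ shows that the map from $\mathcal{C}$ to the message tuples is onto. The encoder applies a fixed linear right inverse of this map and adds a uniform element of its kernel, which is the key. The resulting codeword is uniform on $\mathcal{C}$.

Adding a suitable invisible codeword shifts $W_{\mathcal{U}(C)}$ by any prescribed amount and leaves $Y_C$ unchanged. Hence $W_{\mathcal{U}(C)}$ is uniform given $Y_C$.
\end{IEEEproof}

\subsection{Correlated Shamir polynomials}
Fix a type $(t,k)$ and distinct points $\theta_1,\ldots,\theta_N\in\F$. Let $E=\F^N$, with standard basis $e_1,\ldots,e_N$. For $A=\{i_1<\cdots<i_k\}$ write $e_A=e_{i_1}\wedge\cdots\wedge e_{i_k}$. These elements form a basis of the exterior power $\Lambda^kE$. We record one polynomial for each $k$-set in a single \emph{array}
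\begin{align}
f(x)=\sum_{|A|=k}f_A(x)\,e_A,\qquad f_A\in\F[x],\quad\deg f_A<t.
\end{align}
The \emph{view} of node $n$ is its list of Shamir shares $(f_A(\theta_n))_{A\ni n}$.

For a polynomial $p$ of degree less than $w$, define a vector with entries in $\F[x]$ by
\begin{align}\label{vp}
v_p(x)=\sum_{n=1}^N(x-\theta_n)\,p(\theta_n)\,e_n .
\end{align}
For $0\le m\le t-1$, let $\mathcal{V}_m$ be the $\F$-span of the arrays
\begin{align}\label{gen}
g(x)\;v_{p_1}(x)\wedge\cdots\wedge v_{p_m}(x)\wedge e_S,\qquad\deg g<t-m,\quad\deg p_i<w,\quad|S|=k-m.
\end{align}
Here exterior products are taken over $\F[x]$. Every coefficient of \eqref{gen} has degree less than $t$, and $\mathcal{V}_0$ is the space of all arrays. Expanding the factor $v_{p_m}$ by \eqref{vp} shows that
\begin{align}\label{nested}
\mathcal{V}_0\supseteq\mathcal{V}_1\supseteq\cdots\supseteq\mathcal{V}_{t-1}.
\end{align}

The next three lemmas control the share size, the key size and the privacy. Let $D\subseteq E$ be the Reed--Solomon code formed by the evaluations of polynomials of degree at most $w$. Since $w\le N-1$, it has dimension $w+1$. As a polynomial in $x$, the vector $v_p(x)$ has both of its coefficients in $D$.

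\begin{Lemma}[Compression]\label{compress}
For each node $n$, the views of the arrays in $\mathcal{V}_m$ form a space of dimension at most $\sum_{j\ge m}a_j$.
\end{Lemma}
\begin{IEEEproof}
Let $E_n\subset E$ consist of the vectors whose $n$-th coordinate is zero, and let $D_n=D\cap E_n$. These spaces have dimensions $N-1$ and $w$. We can write $f(\theta_n)=\xi\wedge e_n+\xi'$ uniquely with $\xi\in\Lambda^{k-1}E_n$ and $\xi'\in\Lambda^kE_n$. Up to signs, the coordinates of $\xi$ are the view of node $n$.

By \eqref{vp}, $v_p(\theta_n)\in D_n$. So in a generator \eqref{gen} evaluated at $\theta_n$, the factor $e_n$ can come only from $e_S$. It follows that
\begin{align*}
\xi\in\Lambda^mD_n\wedge\Lambda^{k-1-m}E_n .
\end{align*}
Extend a basis of $D_n$ to a basis of $E_n$. The space on the right is spanned by the products of $k-1$ basis vectors with at least $m$ factors in $D_n$. There are $a_j$ such products with exactly $j$ factors in $D_n$.
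\end{IEEEproof}

\begin{Lemma}[Dimension]\label{dimension}
We have $\dim\mathcal{V}_m\le\sum_{j\ge m}\big(wa_j+(t-j)b_j\big)$.
\end{Lemma}
\begin{IEEEproof}
Put $a'_j=b_j-a_j=\binom wj\binom{N-1-w}{k-j}$, and choose a decomposition $E=D\oplus D'$. In \eqref{gen}, write $e_S$ as an element of $\Lambda^{k-m}D'$ plus products that have a factor in $D$.

The product $v_{p_1}\wedge\cdots\wedge v_{p_m}$ is multilinear and alternating in $p_1,\ldots,p_m$, which range over a space of dimension $w$. So the terms of the first kind span a space of dimension at most $(t-m)a'_m$. The terms of the second kind are polynomials of degree less than $t$ with coefficients in $\Lambda^{m+1}D\wedge\Lambda^{k-m-1}E$. This last space has dimension
\begin{align*}
\sum_{j\ge m+1}\binom{w+1}{j}\binom{N-1-w}{k-j}=\sum_{j\ge m+1}(a'_j+a_{j-1}).
\end{align*}
Adding the two contributions, we get
\begin{align*}
\dim\mathcal{V}_m\le(t-m)a'_m+t\sum_{j\ge m+1}(a'_j+a_{j-1})=t\sum_{j\ge m}b_j-ma'_m .
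\end{align*}
Finally, $(w-j)a_j=(j+1)a'_{j+1}$, so $wa_j-jb_j=(j+1)a'_{j+1}-ja'_j$. Summing over $j\ge m$ gives $-ma'_m=\sum_{j\ge m}(wa_j-jb_j)$, and the lemma follows.
\end{IEEEproof}

\begin{Lemma}[Invisible Arrays]\label{invisible}
Let $|C|\le w$, let $A$ be a $k$-set with $j=|A\cap C|<t$, and let $\deg g<t-j$. There is an array $f\in\mathcal{V}_j$ such that
\begin{enumerate}
\item the view of every node of $C$ is zero;
\item $f_A(x)=g(x)\prod_{c\in A\cap C}(x-\theta_c)$;
\item $f_{A'}=0$ for every $A'\ne A$ with $|A'\cap C|\ge j$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
For $c\in C$, let $p_c$ be the Lagrange polynomial that equals $1$ at $\theta_c$ and vanishes at the points of the other nodes of $C$. Its degree is $|C|-1<w$, and
\begin{align}\label{lagrange}
v_{p_c}(x)=(x-\theta_c)e_c+\sum_{n\notin C}(x-\theta_n)p_c(\theta_n)e_n .
\end{align}
Take
\begin{align*}
f(x)=\pm\,g(x)\Big(\bigwedge_{c\in A\cap C}v_{p_c}(x)\Big)\wedge e_{A\setminus C}\ \in\mathcal{V}_j,
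\end{align*}
and expand it using \eqref{lagrange}. A basis vector $e_c$ with $c\in C$ occurs only together with the factor $x-\theta_c$. Thus $f_{A'}(\theta_c)=0$ whenever $c\in A'\cap C$, which proves 1).

Choosing the first term of \eqref{lagrange} in every factor gives the multiple of $e_A$ required in 2), for a suitable sign. Every other choice gives a multiple of some $e_{A'}$ with $|A'\cap C|<j$. This proves 2) and 3).
\end{IEEEproof}

\subsection{The DMUSS scheme}
Let $L=\operatorname{lcm}(1,\ldots,t)$ and $q\ge N+tL$. Let $\gamma$ be a primitive element of $\F$, so that $1,\gamma,\ldots,\gamma^{tL-1}$ are distinct. Choose the points $\theta_n$ outside $\{1,\gamma,\ldots,\gamma^{L-1}\}$.

Lemma \ref{invisible} gives $t-j$ hidden symbols per array to an access set that contains $j<t$ colluders. To hide $L$ symbols, this set needs only $L/(t-j)$ arrays that can vary over $\mathcal{V}_j$. The other arrays can be taken from smaller spaces, which compress better. Accordingly, for $0\le\ell<L$ we let $m(\ell)$ be the least $m\in\{0,\ldots,t-1\}$ with $\ell<L/(t-m)$. Then
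\begin{align}\label{count}
|\{\ell:m(\ell)\le j\}|=\frac{L}{\max(1,t-j)}\qquad\text{for every }j\ge0 .
\end{align}
Algorithm 1 gives the scheme for a single type. We write $W_A$ for the message with access set $A$.

\begin{algorithm}
\caption{The scheme for type $(t,k)$}
\begin{algorithmic}[1]
\REQUIRE A message $W_A\in\F^L$ for every $k$-set $A$.
\ENSURE Shares $Y_1,\ldots,Y_N$.
\STATE Let $\mathcal{C}=\bigoplus_{\ell=0}^{L-1}\mathcal{V}_{m(\ell)}$. A codeword is a list of arrays $(f^{(0)},\ldots,f^{(L-1)})$.
\STATE Define the message carried by a codeword at $A$ as
\begin{align}\label{message}
\big(\Phi_A(1),\Phi_A(\gamma),\ldots,\Phi_A(\gamma^{L-1})\big),\qquad\text{where }\ \Phi_A(x)=\sum_{\ell=0}^{L-1}x^{t\ell}f^{(\ell)}_A(x).
\end{align}
\STATE Choose a uniform codeword among those that carry the given messages.
\STATE For each $n$ and $\ell$, store at node $n$ its view of $f^{(\ell)}$, written in a fixed basis of the space of its views of $\mathcal{V}_{m(\ell)}$.
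\end{algorithmic}
\end{algorithm}

\subsubsection{The correctness condition}
A node $n\in A$ can compute $f^{(\ell)}_A(\theta_n)$ for all $\ell$ from its share. Any $t$ nodes of $A$ therefore recover all the polynomials $f^{(\ell)}_A$ by interpolation, and obtain $W_A$ from \eqref{message}.

\subsubsection{The perfect privacy condition}
We verify the hypothesis of Lemma \ref{linear}, which also shows that step 3 is always possible. Fix $|C|\le w$ and a $k$-set $A$ with $j=|A\cap C|<t$.

For each $\ell<L/(t-j)$, choose a polynomial $g_\ell$ of degree less than $t-j$, and let $f^{(\ell)}$ be the corresponding array from Lemma \ref{invisible}. Since $m(\ell)\le j$, this array lies in $\mathcal{V}_{m(\ell)}$ by \eqref{nested}. Set the remaining arrays to zero. The resulting codeword is invisible to $C$, and
\begin{align}\label{sparse}
\Phi_A(x)=\Big(\prod_{c\in A\cap C}(x-\theta_c)\Big)\sum_{\ell<L/(t-j)}x^{t\ell}g_\ell(x).
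\end{align}
As the $g_\ell$ vary, the sum in \eqref{sparse} runs over all linear combinations of $L$ fixed monomials $x^\nu$, with distinct exponents $\nu<tL$. Evaluating these monomials at $1,\gamma,\ldots,\gamma^{L-1}$ gives a Vandermonde matrix in the distinct elements $\gamma^\nu$. The product in \eqref{sparse} is nonzero at these points. Hence $W_A$ takes every value in $\F^L$. By property 3) of Lemma \ref{invisible}, we also have $W_{A'}=0$ for all $A'\ne A$ with $|A'\cap C|\ge j$.

Now prescribe arbitrary values for all messages in $\mathcal{U}(C)$. Go through their access sets in order of non-increasing $|A\cap C|$. At each step, add a codeword of the above form that brings $W_A$ to its prescribed value. This does not change any message treated earlier. The final sum is invisible to $C$ and carries the prescribed values, so Lemma \ref{linear} applies.

\subsubsection{The share size}
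By Lemma \ref{compress} and \eqref{count}, the number of symbols at each node is at most
\begin{align*}
\sum_{\ell=0}^{L-1}\ \sum_{j\ge m(\ell)}a_j=\sum_{j\ge0}\frac{L\,a_j}{\max(1,t-j)}=L\alpha_{t,k}.
\end{align*}

\subsubsection{The key size}
By Lemma \ref{dimension} and \eqref{count},
\begin{align*}
\dim\mathcal{C}\le L\sum_{j\ge0}\frac{wa_j+(t-j)b_j}{\max(1,t-j)}
=L\Big(w\alpha_{t,k}+\sum_{j<t}b_j-\sum_{j\ge t}(j-t)b_j\Big).
\end{align*}
The messages have $L\binom Nk=L\sum_jb_j$ symbols in total. Subtracting this number, we see from Lemma \ref{linear} that the key has at most $L\beta_{t,k}$ symbols. In particular, $\beta_{t,k}\ge0$. By the converse, the bounds on the share size and the key size are equalities.

\subsubsection{Several types}
Let rational rates $R_{t,k}$ satisfy \eqref{storage} and \eqref{key}. Choose one field that is large enough for all types, and choose $B$ so that each $BR_{t,k}$ is an integer multiple of $\operatorname{lcm}(1,\ldots,t)$. For each type, run $BR_{t,k}/\operatorname{lcm}(1,\ldots,t)$ copies of Algorithm 1, all with independent keys.

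The copies are mutually independent, so \eqref{private} holds for their union. Each node stores at most $B$ symbols, and the key has at most $B\rho$ symbols. Approximating real rates from below completes the proof of Theorem \ref{main}.

\subsection{An example}
Let $(t,k,w)=(2,3,1)$ and $N\ge4$. Every triple of nodes holds a message of $L=2$ symbols, any two nodes of the triple decode it, and a single node learns nothing about the messages.

The array $f^{(0)}$ is unrestricted and takes $\binom{N-1}{2}$ symbols per node. The array $f^{(1)}$ lies in $\mathcal{V}_1$. To describe it, take one symbol $\kappa_{ij}=\kappa_{ji}$ for each pair of nodes and put $z_{ij}=(\theta_i-\theta_j)\kappa_{ij}$. For $i<j<l$,
\begin{align*}
f^{(1)}_{\{i,j,l\}}(x)=(x-\theta_i)z_{jl}+(x-\theta_j)z_{li}+(x-\theta_l)z_{ij}.
\end{align*}
The Shamir share of node $i$ is
\begin{align*}
f^{(1)}_{\{i,j,l\}}(\theta_i)=(\theta_i-\theta_j)(\theta_i-\theta_l)(\kappa_{ij}-\kappa_{il}),
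\end{align*}
and similarly for nodes $j$ and $l$. A node needs only the differences among its $N-1$ symbols $\kappa_{ij}$, which take $N-2$ symbols. It stores $\binom{N-1}{2}+N-2=2\alpha_{2,3}$ symbols in all, compared with $2\binom{N-1}{2}$ for separate Shamir schemes.

To see the privacy against node $1$, consider a triple $A=\{1,j,l\}$. We may add any multiple of $x-\theta_1$ to $f^{(0)}_A$. By changing $z_{jl}$, we may do the same to $f^{(1)}_A$. These two changes give $W_A$ any value and are invisible to node $1$. The only other triples affected avoid node $1$, and their messages can then be set freely through $f^{(0)}$.

\section{Arbitrary Access Structures}
We now allow arbitrary access sets, thresholds and rates, and place no limit on the key. Let $\mathcal{R}^\circ$ be the set of $\mathbf{r}$ such that $(\mathbf{r},\rho)\in\mathcal{R}$ for some $\rho$.

\subsection{Bounds on the capacity region}
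Call $\mathcal{F}$ \emph{admissible} if each $C\in\mathcal{F}$ has at least one of the following properties:
\begin{enumerate}
\item all subsets of $C$ belong to $\mathcal{F}$;
\item $A_u\subseteq C$ for every $u\in\mathcal{D}(C)$.
\end{enumerate}
The collection $\mathcal{F}_w$ is admissible. So is $\{\emptyset,A_1,\ldots,A_K\}$ when $|A_u\cap A_v|<t_u$ for all $u\ne v$. The latter is the model of \cite{WLK} with node failures: the users are \emph{mutually private}, in that each learns its own message and nothing about the others.

Define $\mathcal{P}_{\rm in}$ and $\mathcal{P}_{\rm out}$ as the sets of non-negative rate tuples that satisfy, respectively,
\begin{align}
\sum_u\big(|A_u\cap G|-s_u(C)+1\big)^+R_u&\le|G|,\label{inner}\\
\sum_{u:\,|A_u\cap G|\ge s_u(C)}\frac{|A_u\cap G|}{s_u(C)}\,R_u&\le|G|,\label{outer}
\end{align}
for all $C\in\mathcal{F}$ and $G\subseteq[N]\setminus C$.

\begin{Theorem}\label{general}
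For every access structure and every admissible colluding collection,
\begin{align}
\frac1\eta\,\mathcal{P}_{\rm out}\subseteq\mathcal{P}_{\rm in}\subseteq\mathcal{R}^\circ\subseteq\mathcal{P}_{\rm out},
\qquad\text{where }\ \eta=\max_u\frac{t_u(|A_u|-t_u+1)}{|A_u|}.
\end{align}
\end{Theorem}

\begin{Remark}\normalfont
If $t_u\ge|A_u|-1$ for all $u$, then $\eta<2$. If $t_u=|A_u|$ for all $u$, then $\eta=1$, and the region is given by $\sum_{u\in S}R_u\le|\bigcup_{u\in S}A_u\setminus C|$ for $C\in\mathcal{F}$ and $S\subseteq\mathcal{U}(C)$. For mutually private users, this is the region found in \cite{WLK}.
\end{Remark}

\subsection{Proof of Theorem \ref{general}}
\subsubsection{The outer bound}
Write $H(Y_n)=H(Y_n|Y_C)+I(Y_n;Y_C)$ and sum over $n\in G$. Lemma \ref{han} supplies the terms of \eqref{outer} with $u\in\mathcal{U}(C)$. If $C$ has property 1), then Lemma \ref{peel} with $C'=\emptyset$ supplies the terms with $u\in\mathcal{D}(C)$. If $C$ has property 2), there are no such terms.

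\subsubsection{The factor $\eta$}
Let $g=|A_u\cap G|$, $s=s_u(C)$ and $e=|A_u|-t_u$. The coefficients of $R_u$ in \eqref{inner} and \eqref{outer} are equal if $g<s$ or $s=1$. Otherwise $s\le g\le|A_u\setminus C|=s+e$, and their ratio is
\begin{align*}
\frac{s(g-s+1)}{g}\le\frac{s(e+1)}{s+e}\le\frac{t_u(e+1)}{t_u+e}\le\eta .
\end{align*}

\subsubsection{The inner bound}
We adapt the generic decoders of \cite{WLK}. Let $\mathbf{r}\in\mathcal{P}_{\rm in}$ be rational, and choose $B$ so that every $BR_u$ is an integer. Split $W_u$ into $BR_u$ symbols. Each symbol $\pi$ inherits from its user an access set $A_\pi$, a threshold $t_\pi$ and the numbers $s_\pi(C)$. Take a prime power $q>\max(N,|\mathcal{F}|)$ and distinct nonzero points $\theta_n\in\F$.

For each $\pi$ and each $n\in A_\pi$, we will choose a vector $d_{\pi,n}\in\F^B$. A codeword is a list of shares $y=(y_1,\ldots,y_N)\in(\F^B)^N$ such that, for every $\pi$, some polynomial $f_\pi$ of degree less than $t_\pi$ satisfies
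\begin{align*}
\langle d_{\pi,n},y_n\rangle=f_\pi(\theta_n)\qquad\text{for all }n\in A_\pi .
\end{align*}
The message symbol is $f_\pi(0)$. Correctness follows by interpolation.

Fix $C\in\mathcal{F}$. Consider the polynomials of degree less than $t_\pi$ that vanish at $0$ and at the points of $A_\pi\cap C$. Their evaluations on $A_\pi\setminus C$ form a generalized Reed--Solomon code $\mathcal{N}_\pi$ of dimension $s_\pi(C)-1$, possibly zero. This code has a parity-check matrix $P_\pi$ with
\begin{align*}
\delta_\pi=|A_\pi\setminus C|-s_\pi(C)+1
\end{align*}
rows, in which any $\delta_\pi$ columns are independent. On the set of all $y\in(\F^B)^N$ with $y_C=0$, define the linear map
\begin{align*}
M_C(y)=\Big(P_\pi\,\big(\langle d_{\pi,n},y_n\rangle\big)_{n\in A_\pi\setminus C}\Big)_\pi .
\end{align*}

We claim that the hypothesis of Lemma \ref{linear} holds for $C$ if $M_C$ is onto. For each symbol $\pi$ of a user in $\mathcal{U}(C)$, choose a polynomial of degree less than $t_\pi$ that vanishes at the points of $A_\pi\cap C$ and has a prescribed value at $0$. For the other symbols choose the zero polynomial. If $M_C$ is onto, there is a $y$ with $y_C=0$ whose inner products agree with the evaluations of these polynomials modulo $\mathcal{N}_\pi$, for every $\pi$. This $y$ is a codeword, is invisible to $C$, and carries the prescribed symbols.

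Next we show that $M_C$ is onto for some choice of the vectors $d_{\pi,n}$. Form a network with an edge of capacity $\delta_\pi$ from the source to each symbol $\pi$, an edge of capacity one from $\pi$ to each node of $A_\pi\setminus C$, and an edge of capacity $B$ from each node outside $C$ to the sink. If $G$ is the set of nodes on the source side of a cut, the capacity of the cut is at least
\begin{align*}
B|G|+\sum_\pi\min\big(\delta_\pi,|A_\pi\setminus(C\cup G)|\big)
=B|G|+\sum_\pi\delta_\pi-\sum_\pi\big(|A_\pi\cap G|-s_\pi(C)+1\big)^+ .
\end{align*}
By \eqref{inner}, this is at least $\sum_\pi\delta_\pi$. An integral maximum flow therefore assigns each $\pi$ to $\delta_\pi$ nodes of $A_\pi\setminus C$, with at most $B$ symbols per node. At each node, give the assigned symbols distinct unit vectors, and set all other vectors to zero. On the coordinates used, $M_C$ is then block diagonal with invertible blocks.

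Now regard the entries of the vectors $d_{\pi,n}$ as indeterminates. We have shown that some minor of $M_C$ using all of its rows is a nonzero polynomial. Each indeterminate occurs linearly in at most one column, so this minor has degree at most one in it. The product of these minors over $C\in\mathcal{F}$ is nonzero and has degree less than $q$ in each indeterminate. Such a polynomial takes a nonzero value at some point over $\F$ \cite[Lemma 19.17]{Yeung}.

At that point all the maps $M_C$ are onto, and Lemma \ref{linear} gives a scheme with key rate at most $N$. Rational points are dense in $\mathcal{P}_{\rm in}$, so $\mathcal{P}_{\rm in}\subseteq\mathcal{R}^\circ$. This proves Theorem \ref{general}.

\subsection{Comparison}
\begin{enumerate}
\item The converse of \cite{WLK} charges a message once to the nodes outside a colluding set. Lemma \ref{han} also charges the redundancy needed for its remaining threshold. Lemma \ref{peel} adds a charge for the messages that the colluders can decode, which is absent when $t=k$.
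\item The inner bound from generic decoders does not give Theorem \ref{main}. For a single type, \eqref{inner} with $C=\emptyset$ and $G=[N]$ forces an overhead of at least $k-t+1$, while Algorithm 1 approaches $k/t$. The ratio of these two values is $\eta$, so the gap between $\mathcal{P}_{\rm in}$ and $\mathcal{R}^\circ$ can be arbitrarily close to $\eta$.
\item Determinants and exterior powers were used earlier to construct regenerating codes \cite{EM,DLW}, where they reduce repair traffic. Here the factors $v_p(x)$ serve to compress all nodes at once while keeping a triangular family of invisible arrays for every colluding set.
\item The multiplicities in \eqref{count} resemble the layer sizes in communication-efficient secret sharing \cite{HLKB,BR}. There the layers adapt to the number of nodes that respond. Here they adapt to the number of colluders in an access set.
\end{enumerate}

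\section{Conclusions}
For the complete access structure with symmetric rates and any number $w<N$ of colluding nodes, we have determined the capacity region of threshold DMUSS under perfect privacy, including the key rate. One linear scheme minimizes both storage and randomness. For fixed $t$, $k$ and $w$, its overhead tends to that of erasure coding without privacy as $N$ grows. For arbitrary access structures with admissible colluding collections, our bounds on the message rates differ by at most the factor $\eta$. We have not determined the exact region in that generality, nor whether optimal schemes exist with messages much shorter than $\operatorname{lcm}(1,\ldots,t)$ symbols.

\end{document}
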